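# Optimal Risk, Tails and Almost Sure Regret for Infinite-Armed Bandits with Bernoulli Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Bonald and Proutière proved that, with infinitely many Bernoulli arms whose means are uniform on $[0,1]$, the least expected regret over a known horizon $n$ is asymptotically $\sqrt{2n}$. We extend this theorem from the mean of the regret to its distribution. For every continuous non-decreasing loss of polynomial growth, the optimal risk converges to the value of a Poisson stopping problem, their theorem being the linear case. All algorithms that are optimal in the mean turn out to share one limit law, whose tail is only exponential. A multi-target algorithm achieves regret $(1+o(1))\sqrt{2n\ln(1/\delta)}$ with probability $1-\delta$ whenever $\delta\le1/2$ and $\ln(1/\delta)=o(n/\ln^4 n)$, and this is optimal. These results extend to all priors with a power tail at 1. For an unknown horizon and the uniform prior, an exact series test decides which regret bounds can hold almost surely. The optimal almost sure rate is $2\sqrt{n\ln\ln n}$.

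## 1 Introduction

**Motivation.** A player who faces an unlimited supply of arms pays for the search for a good arm, and then for the failures of that arm. Neither cost concentrates, so the regret fluctuates on the scale of its mean. An optimal mean therefore says little about a single run. One would like to know the best guarantee at a given confidence level, and the best guarantee along a whole trajectory.

**Overview of the results.** Let $R_n$ be the number of failures up to time $n$. For uniform mean rewards, we prove the following.

1. For every continuous non-decreasing $\phi$ of polynomial growth, the infimum of $E\phi(R_n/\sqrt n)$ over all algorithms converges to the value $v(\phi)$ of a stopping problem (Proposition 1 and Theorem 1). The case $\phi(x)=x$ is the main theorem of [2]. Moreover, $E(R_n)\sim\sqrt{2n}$ forces $R_n/\sqrt n$ to converge to an explicit law (Corollary 1).

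2. If $r/\sqrt n$ is bounded away from 0 and $r=o(n/\ln^2n)$, then (Proposition 2 and Theorem 2)
$$\inf_{\text{algorithms}}P(R_n>r)=\exp\Big(-(1+o(1))\frac{r^2}{2n}\Big).$$

3. Let $\psi\ge1$ be non-decreasing. Some anytime algorithm satisfies $R_n\le2\sqrt{n\psi(n)}$ for all large $n$, almost surely, if and only if $\sum_n\psi(n)e^{-\psi(n)}/n<\infty$ (Proposition 3 and Theorem 3).

The first two results are proved for the whole class of priors treated in [2]. The algorithms depend on the prior and on the criterion.

**Related work.** Herschkorn, Peköz and Ross [7] gave policies for which $R_n/n\to0$ almost surely. Berry et al. [1] obtained an expected regret of $2\sqrt n$. Bonald and Proutière [2] identified the optimum $\sqrt{2n}$ with their two-target algorithm. Wang, Audibert and Munos [15] treated bounded rewards up to logarithmic factors, and Chan and Hu [3] extended the sharp constant to other reward laws with their CBT algorithm. These rates and constants all concern the mean. Regret tails have been studied for finitely many arms, where Fan and Glynn [4], Simchi-Levi, Zheng and Zhu [13], and Panda and Agrawal [10] describe a conflict between the mean and the tail. We know of no earlier sharp result on the optimal tail or almost sure growth of the regret in the present model.

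Several of our tools are borrowed. The two-level test of an arm and the comparison with a player who is told the means come from [2]. Scoring an arm by a posterior sample goes back to Thompson [14], and we use the symmetry exploited by Russo and Van Roy [12]. Poisson limits of stopping problems are classical, see Kühne and Rüschendorf [9]. Slowly moving rejection thresholds are due to Grossman and Moshkovitz [6], and their supermartingale analysis to Gong and Sellke [5], both for pure exploration. Theorem 3 uses the series test of Robbins and Siegmund [11], in the form given by Klass [8].

## 2 Model

Each pull of arm $k=1,2,\dots$ is a failure with probability $q_k$. The $q_k$ are unknown and i.i.d., with known distribution function
$$G(p)\sim\alpha p^\beta\quad(p\to0),\qquad \alpha,\beta>0.$$
The uniform prior has $\alpha=\beta=1$. An algorithm selects arm $I_t$ at time $t$ from past observations, possibly at random. It need not keep an arm after a success. The regret $R_n$ is the number of failures up to time $n$. We write
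$$a=n^{\frac\beta{\beta+1}},\qquad H(y)=\frac{\alpha y^{\beta+1}}{\beta+1},\qquad c=H^{-1}(1)=\Big(\frac{\beta+1}\alpha\Big)^{\frac1{\beta+1}}.$$

Let $\sigma_k$ be the number of pulls of arm $k$ needed to get its first failure, and let $\Sigma_k=\sigma_1+\dots+\sigma_k$. Given an integer $\ell\ge1$, arm $k$ is *long* if $\sigma_k>\ell$ and *short* otherwise. Note that
$$P(\sigma_1>\ell)\le E(e^{-\ell q_1})=O(\ell^{-\beta}).\tag{1}$$

**Ordering of the arms.** Given the past, the law of the next reward depends only on the history of the selected arm. Arms with equal histories can thus be relabelled on-line without changing the law of $(R_n)$. We therefore assume that, among arms with no failure and the same number of pulls, the one of lowest index is selected. By induction on $s\le\sigma_k$, when arm $k$ receives its $s$-th pull, each arm $j<k$ has received at least $s\wedge\sigma_j$ pulls. Hence the arms selected by time $n$ are $1,\dots,K_n$ for some $K_n$, and for every $\ell$:

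> **(O)** If a long arm has been pulled more than $\ell$ times, in particular if it has failed, then all earlier short arms have failed and all earlier long arms have been pulled more than $\ell$ times.

**The limit problem.** Let $\Pi$ be a Poisson process of points $(s,y)\in(0,\infty)^2$ with intensity $ds\,d(\alpha y^\beta)$. Let $Y_s$ be the least height of a point with abscissa at most $s$, so that $P(Y_s>y)=e^{-s\alpha y^\beta}$. A *stopping rule* is a finite random time $S$ such that $\{S\le s\}$ is determined by the points of abscissa at most $s$ and by randomness independent of $\Pi$. A *loss* is a continuous non-decreasing function $\phi:[0,\infty)\to[0,\infty)$ of at most polynomial growth, extended to $\infty$ by its limit. Set
$$Z_S=S+Y_S,\qquad v(\phi)=\inf_SE\phi(Z_S).$$

Arms are coupled to $\Pi$ as follows. Let $\tilde G$ be a distribution function with $\tilde G(p)\sim\alpha p^\beta/\pi$ for some constant $\pi>0$. Cut the quadrant into vertical strips of width $h=1/(\pi a)$, and let $y_j$ be the least height in strip $j$. The variables $\tilde q_j=\tilde G^{-1}(1-e^{-h\alpha y_j^\beta})$ are i.i.d. with law $\tilde G$, and
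$$\frac na\min_{i\le j}\tilde q_i=f_n(Y_{jh}),\qquad f_n(y)=\frac na\tilde G^{-1}(1-e^{-h\alpha y^\beta}).\tag{2}$$
The function $f_n$ is non-decreasing. Since $a^{1/\beta}=n/a$, we have $f_n(y)\to y$ uniformly on bounded sets.

## 3 Known time horizon

### 3.1 Scoring and multi-target algorithms

An *$(\ell,m)$-test* plays a new arm until its first failure and, if the arm is long, until $m$ more failures. It then draws a *score* $V$ from the posterior law of the arm's failure probability. Scores have law exactly $G$. They can thus serve as the $\tilde q_j$ of (2), with $\tilde G=G$ and $\pi=1$, and any stopping rule can be run on them.

---
**Algorithm 1:** Scoring algorithm.

**Parameters:** $n$ and a stopping rule $S$. Set $\ell=\lceil\sqrt{n/a}\rceil$ and $m=\lceil\ln^2n\rceil$.

**For** $k=1,2,\dots$:
1. Run an $(\ell,m)$-test on arm $k$, with score $V_k$.
2. Draw the points of $\Pi$ in strip $k$ from their conditional law given $\tilde q_k=V_k$.
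3. If $S\le k/a$, play the arm of lowest score until time $n$.
---

The second algorithm aims at keeping the regret within a budget $r$. It becomes more demanding as the budget is spent, and slightly more lenient towards an arm the longer that arm survives.

---
**Algorithm 2:** Multi-target algorithm.

**Parameters:** $n$, $r$ and $\epsilon\in(0,\frac12)$. Set $\ell=\lfloor\epsilon n/r\rfloor$, $m=(n/r)^{\beta/2}\ln n$ and $s_j=\min(2^{j-1}\lceil mn/r\rceil,n)$. Let $J$ be the first index with $s_J=n$.

**While** the number $R$ of failures so far is at most $(1-\epsilon)r$:
1. Select a new arm. Set $p=\frac{r-R}{(1+\epsilon)n}$ and $\rho_j=(1+\epsilon j/J)p$.
2. Pull it $\ell$ times, discarding it at once if it fails.
3. In stage $j=1,\dots,J$, go on until it has received $\ell+s_j$ pulls. Discard it as soon as its total number of failures exceeds $\rho_js_j$.
4. If it survives all stages, *accept* it and stop.

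If no arm is accepted, play arbitrarily.

---

### 3.2 Regret analysis

We first show that scores are reliable and that bounded stopping rules suffice.

**Lemma 1** *For an $(\ell,m)$-test of an arm with parameter $q$, and all $p>0$ and $\epsilon\in(0,1]$,*
$$P(V\le p,\ q>(1+\epsilon)V)\le\ell pG(p)+2e^{-m\epsilon^2/27}.$$

*Proof.* The pairs $(V,\text{data})$ and $(q,\text{data})$ have the same law. Hence $P(V\le p,\text{ short})=P(q\le p,\text{ short})\le\ell pG(p)$.

For a long arm, let $T$ be the number of pulls after the first failure. Given $q$, it is a sum of $m$ independent geometric variables $\sigma$, and for $u<1$,
$$E(e^{uq\sigma}\mid q)=\frac q{e^{-uq}-1+q}\le\frac1{1-u}.$$
By Chernoff's bound, each of the events $\{\text{long},\,qT\ge(1+\epsilon/3)m\}$ and $\{\text{long},\,qT\le(1-\epsilon/3)m\}$ has probability at most $e^{-m\epsilon^2/27}$. The same holds with $V$ in place of $q$. Finally, $q>(1+\epsilon)V$ implies $qT\ge(1+\epsilon/3)m$ or $VT\le(1-\epsilon/3)m$. $\square$

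**Lemma 2** *Let $v_B=\inf_SE\phi(Z_S\wedge B)$. Let $v^B$ be the infimum of $E\phi(Z_S)$ over the rules with $S\le B$ and $Z_S\le B+Y_B$. Then $\sup_Bv_B=v(\phi)=\inf_Bv^B$.*

*Proof.* Clearly $v_B\le v(\phi)\le v^B<\infty$. Adding a constant, we may assume $\phi\ge1$. Given $S$, let $S'=S$ if $Z_S\le B$ and $S'=B$ otherwise. This is a stopping rule of the restricted kind, and
$$\phi(Z_{S'})\le\frac{\phi(B+1)}{\phi(B)}\phi(Z_S\wedge B)+\phi(B+Y_B)1_{\{Y_B>1\}}.$$
By polynomial growth, the mean of the last term tends to 0 as $B\to\infty$, and $\liminf_B\phi(B+1)/\phi(B)=1$. Thus $\inf_Bv^B\le\sup_Bv_B$. $\square$

**Proposition 1** *For every loss $\phi$ and every $\eta>0$, Algorithm 1, with a suitable rule $S$ and with restarts, satisfies*
$$\limsup_{n\to\infty}E\phi(R_n/a)\le v(\phi)+\eta.$$

*Proof.* By Lemma 2, choose $B$ and $S\le B$ with $Z_S\le B+Y_B$ and $E\phi(Z_S)\le v(\phi)+\eta/2$. We may complete all tests and then play the chosen arm $n$ times, since this only adds failures.

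At most $aS+1$ arms are tested. Each costs one failure, plus $m$ if it is long. By (1), the extra failures have mean $O(am\ell^{-\beta})=o(a)$.

By (2), the lowest score is at most $af_n(Y_S)/n$. Fix $D$ and $\epsilon$. By Lemma 1, the probability that some $k\le aB+1$ has $V_k\le Da/n$ and $q_k>(1+\epsilon)V_k$ is $O(\ell a/n+ae^{-m\epsilon^2/27})=o(1)$. The chosen arm therefore has $nq/a\le Y_S+o_P(1)$. Applying Chebyshev's inequality to its failures, we get
$$R_n/a\le Z_S+o_P(1).\tag{3}$$

Now restart the algorithm on fresh arms, with the same parameters, whenever the current copy has made more than $Da$ failures. Each copy costs at most $(D+1)a$. The probability of at least $j$ restarts by time $n$ is at most $P(R_n>Da)^j$, where $R_n$ refers to a single copy. By (3), for large $D$ the regret $R'_n$ with restarts satisfies
$$\limsup_nE\phi(R'_n/a)\le E\phi(Z_S)+\sum_{j\ge1}P(Z_S\ge D)^j\phi\big((j+1)(D+1)\big).$$
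All moments of $Z_S$ are finite, so the sum tends to 0 as $D\to\infty$. $\square$

**Proposition 2** *Let $r=r_n$ satisfy $\liminf r/a>0$ and $(r/n)^\beta\ln^2n\to0$. For each $\epsilon\in(0,\frac12)$ and all large $n$, Algorithm 2 satisfies*
$$P(R_n>r)\le\exp\Big(-\frac{(1-2\epsilon)(1-\epsilon^{\beta+1})}{(1+\epsilon)^\beta}H(r/a)\Big).$$

*Proof.* Let the loop run to its end, even beyond time $n$. An accepted arm is pulled at least $n$ times, and in that case $R_n\le R+\rho_Jn=r$. It remains to bound the probability that no arm is accepted.

We have $J=O(\ln n)$, and the assumptions give
$$m/J^2\to\infty,\qquad m(r/n)^\beta\to0,\qquad m=o(r).\tag{4}$$
Consider an arm selected after $R\le(1-\epsilon)r$ failures, so that $\epsilon r/(2n)\le p\le\rho_J\le r/n$. All estimates below are uniform in $R$. Let $q$ be the parameter of this arm and $C$ its number of failures. If it is discarded in stage $j$, then $C\le\rho_js_j+1\le2^jm$.

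We claim that, for some $\gamma=\gamma(\epsilon)>0$,
$$P(\text{discarded in stage }j\mid q,\text{ long})\le e^{-\gamma2^jm/J^2}\quad\text{if }j\ge2\text{ or }q\le p.\tag{5}$$
Let $M(s)$ be the binomial number of failures in the $s$ pulls that follow the first $\ell$, and let $\rho=(\rho_{j-1}+\rho_j)/2$. A discard in stage $j$ requires $M(s_j)>\rho_js_j$. For $j\ge2$ it also requires $M(s_{j-1})\le\rho_{j-1}s_{j-1}$. We use the first condition if $q\le\rho$ and the second if $q>\rho$. In both cases the probability is largest at $q=\rho$. There the mean is at least $\epsilon2^{j-3}m$ and the relative deviation is at least $\epsilon/(4J)$, so Chernoff's bound gives (5).

An arm with $q\le p$ is long with probability at least $1-\ell p\ge1-\epsilon$. By (4) and (5),
$$P(\text{accepted})\ge(1-\epsilon-o(1))\alpha p^\beta.$$
Let $\lambda=\lambda(R)=(1-2\epsilon)\alpha p^\beta$. Then
$$E(e^{\lambda C};\text{discarded})\le e^\lambda(1-P(\text{accepted}))+P(\text{long})\Big(e^{2\lambda m}-1+\sum_{j\ge2}e^{2^jm(\lambda-\gamma/J^2)}\Big).$$
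Here $P(\text{long})=O(p^\beta)$ by (1), and the last factor tends to 0 by (4). The right-hand side is thus at most $1-(\epsilon-o(1))\alpha p^\beta\le1$.

Put $\lambda(R)=0$ for $R\ge r$ and $\Lambda(R)=\int_0^R\lambda(u)du$. Since $\lambda$ is non-increasing, $\Lambda(R+C)\le\Lambda(R)+\lambda(R)C$. Hence $e^{\Lambda(R)}1_{\{\text{no arm accepted yet}\}}$, observed after each arm, is a supermartingale until the loop ends. The loop uses at most $r+1$ arms. By optional stopping, the probability that no arm is accepted is at most $e^{-\Lambda((1-\epsilon)r)}$, which is the stated bound. $\square$

### 3.3 Lower bound

Let $F_n$ be the number of arms that have failed by time $n$. Let $\nu_n$ be the least $q_k$ among these arms, with $\nu_n=1$ if there is none. All our lower bounds use the following inequality.

**Lemma 3** *Let $\epsilon\in(0,1)$ and $x>0$. For any algorithm, conditionally on $(q_k,\sigma_k)_{k\ge1}$, with probability at least $1-e^{-\epsilon x}$,*
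$$\forall n,\quad R_n\ge F_n+(1-\epsilon)\nu_n(n-\Sigma_{K_n})^+-x.\tag{6}$$

*Proof.* Call $t$ a *return* if arm $I_t$ has failed before time $t$. The number of failures at returns up to time $n$ is $R_n-F_n$. The sum $A_n$ of $q_{I_t}$ over these returns is at least $\nu_n(n-\Sigma_{K_n})^+$. Since $1-q+qe^{-\epsilon}\le e^{-\epsilon(1-\epsilon)q}$, the process $\exp\big(\epsilon((1-\epsilon)A_n-R_n+F_n)\big)$ is a supermartingale under the conditional law. The maximal inequality gives the result. $\square$

**Theorem 1** *For every loss $\phi$ and any algorithm with known time horizon $n$,*
$$\liminf_{n\to\infty}E\phi(R_n/a)\ge v(\phi).$$

*Proof.* Fix $B>0$ and $\epsilon\in(0,1)$. Choose $\ell$ such that $\pi=P(\sigma_1>\ell)\le\epsilon$. The parameter of a long arm has distribution function $\tilde G(p)\sim\alpha p^\beta/\pi$, so we may give the $j$-th long arm the parameter $\tilde q_j$ of (2). We take all other randomness independent of $\Pi$. It consists of the positions of the long arms, the parameters and rewards of the short arms, the uniform variables that generate the rewards of long arms after their $\ell$-th pull, and the coins of the algorithm.

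Let $Q$ be the number of long arms pulled more than $\ell$ times by time $n$. By (O), these are the first $Q$ long arms. Until long arm $j+1$ receives its $(\ell+1)$-th pull, it and all later long arms give only successes. Thus $\{Q\le j\}$ depends on $\Pi$ only through the first $j$ strips, and $S=Qh$ is a stopping rule.

Let $N=\lceil2Ba/E(q_1)\rceil$. With probability tending to 1, (6) holds with $x=\epsilon a$, and:

* (a) more than $Ba$ of the first $N$ arms have $\sigma_k=1$;
* (b) for all $j\le N$, at least $(1-\epsilon)j/\pi-\epsilon a$ short arms precede the $j$-th long arm;
* (c) no short arm $k\le N$ has $q_k\le Ba/n$;
* (d) $\Sigma_N\le\epsilon n$.

Indeed, (a) and (b) follow from the strong law of large numbers. Property (c) fails with probability at most $N\ell(Ba/n)G(Ba/n)=O(a/n)$. For (d), take $\frac\beta{\beta+1}<\gamma<\beta\wedge1$. By (1), $E(\sigma_1\wedge n)=O(n^{1-\gamma})$, so by Markov's inequality (d) fails with probability $O(an^{-\gamma})=o(1)$.

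Suppose that these properties hold and that $R_n\le Ba$. By (a), $K_n\le N$. By (b) and (O), $F_n\ge(1-\epsilon)aS-\epsilon a$. By (c) and (2), $n\nu_n/a\ge(Y_S\wedge B)-\epsilon$ for large $n$. Then (6) and (d) give
$$R_n/a\ge(1-\epsilon)^2(Z_S\wedge B)-3\epsilon.$$
This inequality is also true when $R_n>Ba$. As $\phi$ is uniformly continuous on $[0,B]$, letting $n\to\infty$ and then $\epsilon\to0$ yields $\liminf_n E\phi(R_n/a)\ge v_B$. Lemma 2 completes the proof. $\square$

The linear loss gives back the constant of [2], and it also determines the limit law.

**Corollary 1** *For $\phi(x)=x$ we have $v(\phi)=c$. For any algorithm such that $E(R_n)\sim ca$, the ratio $R_n/a$ converges in law to*
$$Z^*=\frac c{\beta+1}\mathcal E+cU^{1/\beta},$$
*where $\mathcal E$ is standard exponential, $U$ is uniform on $[0,1]$, and the two are independent.*

*Proof.* The process $(Y_s\wedge c)+\int_0^sH(Y_u\wedge c)du$ is a martingale started at $c$. So if $E(S)<\infty$,
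$$E(Z_S)=c+E(Y_S-c)^++E\int_0^S(1-H(Y_u\wedge c))du.\tag{7}$$
The last two terms are non-negative. They vanish for $S^*=\inf\{s:Y_s\le c\}$, and $Z_{S^*}$ has the law of $Z^*$. Hence $v(\phi)=c$.

Suppose that $E(Z_S)\to c$ along a sequence of rules. On $\{S<S^*\}$ we have $Y_S-c\ge Y_{S^*-}-c>0$, so (7) gives $P(S<S^*)\to0$. The integral in (7) is at least $(S-S^*)^+(1-H(Y_{S^*}))$, so $(S-S^*)^+\to0$ in probability. Since $Y$ is right-continuous, $Z_S\to Z_{S^*}$ in probability.

Now let $f\ge0$ be bounded and Lipschitz. For small $\eta>0$, $\phi_\eta(x)=x+\eta f(x)$ is a loss. Let $S_\eta$ be optimal for $\phi_\eta$ to within $\eta^2$. Comparison with $S^*$ shows that $E(Z_{S_\eta})\to c$ as $\eta\to0$, so $Ef(Z_{S_\eta})\to Ef(Z^*)$. By Theorem 1,
$$c+\eta\liminf_nEf(R_n/a)\ge v(\phi_\eta)\ge c+\eta Ef(Z_{S_\eta})-\eta^2.$$
Thus $\liminf_nEf(R_n/a)\ge Ef(Z^*)$. Replacing $f$ by $\|f\|_\infty-f$ gives the matching upper bound. $\square$

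Next we show that the exponent of Proposition 2 cannot be improved.

**Theorem 2** *Let $r=r_n$ satisfy $\liminf r/a>0$ and $r=o(n)$. For any algorithm with known time horizon $n$,*
$$P(R_n>r)\ge\exp\big(-(1+o(1))H(r/a)\big).$$

*Proof.* Fix $\epsilon\in(0,\frac12)$ and $\ell$ with $P(\sigma_1>\ell)\le\epsilon/2$. Let $N=\lceil2r/E(q_1)\rceil$ and
$$p_k=\frac1n\max\Big(\epsilon r,\ \frac{(1+2\epsilon)r-(1-\epsilon)k}{(1-\epsilon)^2}\Big).$$
Call arm $k$ *lucky* if $q_k\le p_k$, or if it is short and $q_k\le p_0$. This has probability at most $G(p_k)+\ell p_0G(p_0)$, which tends to 0 uniformly in $k$. Let $A$ be the event that none of the first $N$ arms is lucky. Comparing $\sum_kp_k^\beta$ with an integral gives
$$-\ln P(A)\le\Big(\frac{(1+2\epsilon)^{\beta+1}}{(1-\epsilon)^{2\beta+1}}+\frac{2(\beta+1)\epsilon^\beta}{E(q_1)}+o(1)\Big)H(r/a).\tag{8}$$

Given $A$, the arms are still independent, and each is conditioned on an event of probability $1-o(1)$. So, with conditional probability tending to 1, (6) holds with $x=\epsilon r$, and:

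* (a) more than $r$ of the first $N$ arms have $\sigma_k=1$;
* (b) for all $k\le N$, at least $(1-\epsilon)k-\epsilon r$ of the first $k$ arms are short;
* (c) $\Sigma_N\le\epsilon n$.

Properties (a) and (b) follow from Kolmogorov's inequality. For (c), dominated convergence gives $E(\sigma_k\mid A)\le2E(q_1^{-1};\,q_1>\epsilon r/n)=o(n/r)$, and we apply Markov's inequality.

Suppose that $A$ and these properties hold, and that $R_n\le r$. By (a), $K_n\le N$. By (c), some arm has failed. Let $k$ be a failed arm with $q_k=\nu_n$. Then
$$R_n\ge F_n+(1-\epsilon)^2nq_k-\epsilon r.$$
If arm $k$ is short, then $q_k>p_0$ and $R_n>r$. If it is long, then $q_k>p_k$, and $F_n\ge(1-\epsilon)k-\epsilon r$ by (b) and (O), so again $R_n>r$. Both cases are contradictory.

Therefore $P(R_n>r)\ge(1-o(1))P(A)$. Since $H(r/a)$ is bounded away from 0, the result follows from (8) as $\epsilon\to0$. $\square$

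**Corollary 2** *Let $\delta=\delta_n\le\frac12$ satisfy $\ln(1/\delta)=o(n/(\ln n)^{2+2/\beta})$. The least $r$ for which some algorithm achieves $P(R_n>r)\le\delta$ is equivalent to*
$$r^*=c\,n^{\frac\beta{\beta+1}}(\ln(1/\delta))^{\frac1{\beta+1}}.$$
*For the uniform prior, $r^*=\sqrt{2n\ln(1/\delta)}$.*

*Proof.* We have $H(r^*/a)=\ln(1/\delta)$. For small $\eta>0$, apply Proposition 2 to $(1+\eta)r^*$, with $\epsilon$ small enough, and Theorem 2 to $(1-\eta)r^*$. $\square$

## 4 Unknown time horizon

In this section the prior is uniform and $\psi\ge1$ is a non-decreasing sequence. Set
$$\mathcal I(\psi)=\sum_n\frac{\psi(n)}ne^{-\psi(n)}.$$
The function $xe^{-x}$ decreases on $[1,\infty)$. By condensation, for any fixed integer $d\ge2$, $\mathcal I(\psi)$ is finite if and only if $\sum_i\psi(d^i)e^{-\psi(d^i)}$ is.

### 4.1 Anytime version of the algorithm

Assume $\mathcal I(\psi)<\infty$, so that $\psi\to\infty$. We may also assume $\psi(n)\le1+\ln n$, since taking the minimum preserves convergence. Define
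$$\psi_i=\max(1,\psi(2^i)-1),\qquad L_1=1,\qquad L_{i+1}=\min\Big(\psi_{i+1},\,L_i+\frac1{4L_i}\Big),\qquad b_i=\sqrt{L_i}.$$
The sequence $(L_i)$ is non-decreasing and $L_i\le i$. When $L_{i+1}\ne\psi_{i+1}$, we have $L_{i+1}e^{-L_{i+1}}\le4\int_{L_i}^{L_{i+1}}u^2e^{-u}du$. Hence
$$\sum_iL_ie^{-L_i}<\infty.\tag{9}$$

Let $\mu_1>\mu_2>\dots$ be the successive values of $Y$ below $\mu_0=1$, reached at abscissas $\tau_1<\tau_2<\dots$. The ratios $U_i=\mu_i/\mu_{i-1}$ are uniform, the variables $\mathcal E_i=\mu_i(\tau_{i+1}-\tau_i)$ are standard exponential, and all are independent.

We define an exploration schedule $S(t)$, $t\ge1$, in phases. Set $t_0=1$. Phase $i$ starts at time $t_{i-1}$ with $S(t_{i-1})=\tau_i$, and during this phase
$$S'(t)=\frac{b_i}{\sqrt t}-\mu_i.\tag{10}$$
Thus the part of the allowed failure rate $b_i/\sqrt t$ that the best arm leaves unused is spent on exploration. The phase ends at the first time $t_i$ at which $S$ reaches $\tau_{i+1}$ or the speed (10) vanishes. In the second case $S$ *jumps* to $\tau_{i+1}$. Each $S(t)$ is a stopping rule.

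We now use strips of width 1 and the uniform variables $\tilde q_k=1-e^{-y_k}\le y_k$.

---
**Algorithm 3:** Scoring algorithm with unknown time horizon.

**Parameter:** $\psi$. Set $k=0$.

**Repeat**, with $t$ the current time:
1. If $S(t)>k$, increase $k$ by 1 and run a $(\lceil k^{1/2}\rceil,\lceil k^{1/4}\rceil)$-test on arm $k$. Draw strip $k$ of $\Pi$ given $\tilde q_k=V_k$.
2. Otherwise, pull the arm of lowest score once.
---

### 4.2 Regret analysis

**Proposition 3** *If $\mathcal I(\psi)<\infty$, then almost surely Algorithm 3 satisfies $R_n\le2\sqrt{n\psi(n)}$ for all large $n$.*

*Proof.* We first show that the schedule jumps finitely often. Let $\xi_i=\mu_i\sqrt{t_{i-1}}$, $\eta_i=\mu_i\sqrt{t_i}$ and $W_i(z)=2b_iz-z^2$. We have $\xi_i\le\eta_i\le b_i$, and $W_i$ increases from 0 to $L_i$ on $[0,b_i]$. Integrating (10) gives
$$W_i(\eta_i)=\min(W_i(\xi_i)+\mathcal E_i,\ L_i),\qquad\xi_{i+1}=U_{i+1}\eta_i.\tag{11}$$
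Let $\omega_i$ be the probability measure on $[0,b_i]$ with $\omega_i([z,b_i])=e^{-W_i(z)}$, and let $\Phi_i(z)=E(e^{W_i(\xi_i)};\,\xi_i\le z)$. By (11), the law of $\eta_i$ is $\Phi_i(z)\omega_i(dz)$. We claim that, with $\kappa=2e^3$,
$$\Phi_i(z)\le\kappa\max(1,b_iz).\tag{12}$$

This holds for $i=1$, since $\Phi_1\le e$. Assume it holds for $i$. For $x\le1/b_i$ we have $W_{i+1}(x)\le2b_{i+1}/b_i\le3$. For $x\in[1/b_i,b_i]$, the density of $\xi_{i+1}$ at $x$ is
$$\int_{[x,b_i]}\frac{\Phi_i(z)}z\,\omega_i(dz)\le\kappa b_ie^{-W_i(x)},$$
and $e^{W_{i+1}(x)-W_i(x)}\le e^{L_{i+1}-L_i}\le1+1/(2L_i)$. Put $u=(b_i(z\wedge b_i)-1)^+$, which is at most $L_i$. Then
$$\Phi_{i+1}(z)\le\frac\kappa2+\kappa\Big(1+\frac1{2L_i}\Big)u\le\kappa(1+u)\le\kappa\max(1,b_{i+1}z).$$
This proves (12). Phase $i$ therefore ends with a jump with probability $\Phi_i(b_i)e^{-L_i}\le\kappa L_ie^{-L_i}$. By (9) and the Borel–Cantelli lemma, there are finitely many jumps.

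The remaining statements hold almost surely, with random constants. We have $\ln\mu_i\sim-i$, and $i^{-2}\le\mathcal E_i\le i$ for large $i$. By (11), $(\mathcal E_i\wedge1)/(2\sqrt i)\le\eta_i\le\sqrt i$. It follows that $\ln\tau_i\sim i$ and $\ln t_i\sim2i$, so
$$Y_s=s^{-1+o(1)},\qquad S(t)=t^{1/2+o(1)}.\tag{13}$$
In particular, if $i$ is large and phase $i$ starts by time $n$, then $2^i\le n$ and $L_i\le\psi(n)-1$. Since $Y_{S(t)}=\mu_i$ in phase $i$, (10) gives
$$S(n)+\int_1^nY_{S(t)}dt\le2\sqrt{n(\psi(n)-1)}+O(1).\tag{14}$$

It remains to compare $R_n$ with the left-hand side of (14). The test of arm $k$ costs $1+C_k$ failures, where $E(C_k)=O(k^{-1/4})$. Thus $\sum_kk^{-0.8}C_k<\infty$, and the first $k$ tests cost $k+O(k^{0.8})$. At most $S(n)+1$ tests start by time $n$, so they cost at most $S(n)+O(n^{0.41})$.

By Lemma 1 and the Borel–Cantelli lemma, for large $j$, $V_j\le j^{-0.9}$ implies $q_j\le(1+j^{-0.1})V_j$. Let $j$ be the arm of lowest score after $k$ tests. Then $V_j=1-e^{-Y_k}$ and $Y_j=Y_k$. By (13), $j=k^{1+o(1)}$ and $V_j\le j^{-0.9}$ for large $k$. When step 2 is used at time $t$ we have $k\ge S(t)$, so for large $t$,
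$$q_{I_t}\le(1+t^{-0.04})Y_{S(t)}.$$
Let $A_n$ be the sum of $q_{I_t}$ over these times $t\le n$. By (13) and the monotonicity of $Y_{S(t)}$, we get $A_n\le\int_1^nY_{S(t)}dt+O(n^{0.47})$. By the martingale strong law, the number of failures at these times is $A_n+O(1+A_n^{2/3})$. With (14), this gives
$$R_n\le2\sqrt{n(\psi(n)-1)}+O(n^{0.47}).$$
The result follows, because $2\sqrt{n\psi(n)}-2\sqrt{n(\psi(n)-1)}\ge\sqrt{n/(1+\ln n)}$. $\square$

### 4.3 Lower bound

Let $q^*_k=\min(q_1,\dots,q_k)$. We use the following criterion [11, 8]. *If $u_k$ is eventually non-increasing, $u_k\to0$ and $ku_k\to\infty$, then $q_k^*\ge u_k$ infinitely often with probability 1 if $\sum_ku_ke^{-ku_k}=\infty$, and with probability 0 otherwise.*

**Lemma 4** *Let $\chi\ge1$ be non-decreasing with $\mathcal I(\chi)=\infty$. Almost surely, $\chi(k)\le kq_k^*<\frac32\ln\ln k$ for infinitely many $k$.*

*Proof.* For $k\ge16$, let $\tilde\chi(k)$ be the point of $[\ln\ln k,\frac32\ln\ln k]$ nearest to $\chi(k)$. This sequence is non-decreasing, and $\mathcal I(\tilde\chi)=\infty$. Indeed, either $\tilde\chi\le\chi$ eventually, or $\tilde\chi(k)=\ln\ln k$ infinitely often, and the partial sum up to such a $k$ is at least $(1-o(1))\ln\ln k$.

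Extend $\tilde\chi$ to real arguments by $\tilde\chi(x)=\tilde\chi(\lceil x\rceil)$, and let $g(x)=\int_x^{ex}\tilde\chi(u)du/u$. Then $\tilde\chi(x)\le g(x)\le\tilde\chi(4x)$, so $\mathcal I(g)=\infty$. For almost all large $x$ we have $xg'(x)=\tilde\chi(ex)-\tilde\chi(x)\le g(x)$, so $g(x)/x$ is eventually non-increasing.

By the criterion, $kq^*_k\ge g(k)\ge\tilde\chi(k)$ infinitely often, while $kq_k^*<\frac32\ln\ln k$ eventually. When both hold, $\tilde\chi(k)<\frac32\ln\ln k$, and hence $\tilde\chi(k)\ge\chi(k)$. $\square$

**Theorem 3** *If $\mathcal I(\psi)=\infty$, then for any algorithm with unknown time horizon, almost surely $R_n>2\sqrt{n\psi(n)}$ for infinitely many $n$.*

*Proof.* Almost surely, for all large $k$, (6) holds with $\epsilon=k^{-1/4}$ and $x=\sqrt k$, and:

* (a) more than $k$ of the first $3k$ arms have $\sigma_j=1$;
* (b) $\Sigma_{3k}\le k^{3/2}$;
* (c) at most $k^{3/4}$ of the first $k$ arms have $\sigma_j>\sqrt k$;
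* (d) every arm $j>k$ with $q_j\le j^{-0.9}$ has $\sigma_j>\sqrt j$.

Property (a) is the strong law. Property (b) is the Marcinkiewicz–Zygmund law, since $E(\sigma_1^{2/3})<\infty$. The others follow from the Borel–Cantelli lemma: the count in (c) is binomial with mean at most $\sqrt k$, and arm $j$ violates (d) with probability at most $j^{-1.3}$.

Let $\chi(k)=\psi(k^3)+1$. By condensation, $\mathcal I(\chi)=\infty$. Take a large $k$ as in Lemma 4, and let $f=\lfloor k-k^{3/4}\rfloor$. Let $n$ be the smaller of $k^3$ and the first time at which $f$ arms have failed. Then $F_n\le f\le n$, and $K_n\le3k$ by (a).

Suppose that an arm $j\in(k,3k]$ with $q_j<q_k^*$ has failed by time $n$. Since $q_k^*\le(3k)^{-0.9}$, (d) gives $\sigma_j>\sqrt k$. By (c) and (O) with $\ell=\lfloor\sqrt k\rfloor$, we would have $F_n>f$, which is false. Hence $\nu_n\ge q_k^*$, and (6) and (b) give
$$R_n\ge F_n+(1-k^{-1/4})nq_k^*-k^{3/4}.$$
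Either $F_n=f$, or $n=k^3$ and $nq_k^*\ge k^2$. In both cases,
$$R_n\ge(1-3k^{-1/4})(k+nq_k^*)\ge2(1-3k^{-1/4})\sqrt{nkq_k^*}.$$
Therefore
$$\frac{R_n^2}{4n}\ge kq_k^*-9k^{-1/4}\ln\ln k>\chi(k)-1\ge\psi(n).$$
There are infinitely many such $k$, and $n\ge f\to\infty$. $\square$

For example, the bound $2\sqrt{n(\ln\ln n+\gamma\ln\ln\ln n)}$ can be guaranteed for all large $n$ if and only if $\gamma>2$. In particular, every algorithm satisfies
$$\limsup_{n\to\infty}\frac{R_n}{\sqrt{n\ln\ln n}}\ge2\quad\text{almost surely},$$
and Algorithm 3 attains equality for a suitable $\psi$.

## 5 Numerical results

For the uniform prior, Corollary 1 gives $P(Z^*>x)=\frac12(e^2-1)e^{-\sqrt2x}$ for $x\ge\sqrt2$. This is the limiting tail of every algorithm with $E(R_n)\sim\sqrt{2n}$, including CBT [3] and the two-target algorithm [2] with a slowly growing parameter. Table 1 compares its quantiles with the optimal ones of Corollary 2. The entries are computed from these formulas, without simulation. Their ratio is unbounded as $\delta\to0$.

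| $\delta$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ | $10^{-6}$ |
|---|---|---|---|---|
| Any algorithm optimal in the mean | 2.45 | 4.08 | 5.71 | 10.59 |
| Multi-target algorithm, $\epsilon\to0$ | 2.15 | 3.03 | 3.72 | 5.26 |

Table 1: Limit of the $(1-\delta)$-quantile of $R_n/\sqrt n$.

## 6 Conclusion

One Poisson stopping problem gives the optimal risk for every loss, and the constant $\sqrt2$ of [2] is its value for the linear loss. Optimality in the mean fixes the limit law of the regret and rules out the optimal quantile $\sqrt{2n\ln(1/\delta)}$ for small $\delta$. For an unknown horizon, a series test describes exactly the achievable almost sure bounds. We leave open whether the tail exponent persists for all budgets $r=o(n)$, whether one anytime algorithm meets all achievable bounds at once, and what form the series test takes for non-uniform priors.
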